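\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\dm}{\,\mathrm{d}\mu}

\title{\bfseries Optimal Control of Hermitian Matrix-Valued Impulsive Systems:\\
A Short Proof of a Corrected Riccati Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

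\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
We give short proofs of corrected forms of Briat's main optimal control
theorems for cone-preserving impulsive systems with a Hermitian matrix
state and a linear cost with positive semidefinite weights. Scalar
examples show that the statements are false as printed.

On a finite horizon, the optimal cost is linear in the initial state
because it is both convex and concave. The impulsive generalized Riccati
equation has a solution with a square-integrable gain if and only if
each flow interval is crossed by an optimal trajectory with positive
definite state. Necessity follows from one gradient step on the gain,
and only linear differential equations are solved. On the infinite
horizon, under uniform stabilizability, coercivity and boundedness
assumptions, a bounded positive semidefinite solution exists if and only
if the flow data satisfy a range condition. In both cases this solution
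is unique in its class, gives the optimal cost and feedback, and solves
the dual problem. The data may be time-varying and the input weights
singular.
\end{abstract}

\section{Introduction}

The second moments of a controlled linear system obey a linear equation
on the cone of positive semidefinite matrices, and a quadratic cost is a
linear function of them. Bamieh~\cite{Bam} treats linear-quadratic (LQ)
control from this point of view and obtains state feedback from
complementary slackness. Briat~\cite{Bri} allows arbitrary
cone-preserving flows and jumps, as well as singular input weights. His
central result, Theorems~3.5--3.6 and Corollary~3.7 of~\cite{Bri},
asserts that the optimum is attained from every initial state exactly
when an impulsive generalized Riccati equation (I-GRE) is solvable, and
that the solution is then unique and gives the optimal cost. A dual
linear matrix inequality (LMI) and a time-varying infinite-horizon
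version are derived from it.

Riccati equations with a pseudoinverse were used in stochastic LQ
control by Ait Rami, Moore and Zhou~\cite{AMZ}. For It\^o systems, Sun
and Yong~\cite{SY} showed that an optimal feedback exists if and only if
the equation has a \emph{regular} solution, whose gain is square
integrable. Sun, Li and Yong~\cite{SLY} showed that attainment of the
optimum is a strictly weaker property; see~\cite{ZYM} for recent work on
degenerate problems. In LQ theory the cost is a quadratic functional on
a Hilbert space of inputs. The model of~\cite{Bri} comes with no such
representation, so even the linearity of the optimal cost needs a proof.
Related Riccati-type equations with positive operators are studied
in~\cite{DFHM}, and discrete-time problems on cones in~\cite{PR}.

The theorems of~\cite{Bri} cannot be proved exactly as printed, because
Section~\ref{sec:ex} gives counterexamples. We prove them with the
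following changes.
\begin{itemize}
\item \emph{Sufficiency and dual LMI} (Theorems~3.5 and~3.8 there). We
obtain all conclusions for regular solutions. Without regularity,
uniqueness and the cost formula fail.
\item \emph{Necessity} (Theorem~3.6 there). Linearity, positivity, both
LMIs and the jump equations hold without any attainment hypothesis. The
flow equations hold almost everywhere if the optimum is attained from
every initial time, but the value may still be discontinuous. A regular
solution exists exactly when optimal trajectories can be chosen
nondegenerate on each flow interval.
\item \emph{Infinite horizon} (Theorems~3.11, 3.12 and~3.14 there). We
take coercivity in the stronger form used in the proofs of~\cite{Bri}.
Existence requires one further range condition, which we show to be
necessary and sufficient.
\end{itemize}

The necessity proof in~\cite{Bri} takes for granted an optimal feedback
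independent of the initial state and a smooth value function. It then
differentiates that function and applies Schur complement lemmas. We use
two observations instead. First, a trajectory with positive definite
state costs at least as much as the feedback $K=X_2X_1^{-1}$ read off
from it. The optimal cost, which is plainly convex, is therefore also an
infimum of linear functions, and so it is linear. Second, if that
trajectory is optimal, a gradient step cannot improve $K$, and this says
that the Lyapunov equation of $K$ is the Riccati equation. The argument
needs no derivative of the value function, no maximum principle, no
regularized Riccati equation and no compactness.

The ingredients have earlier sources. Identity~\eqref{eq:key} is the
usual verification identity, Proposition~3.1 of~\cite{Bri}. Reading a
gain off a cross-covariance is standard in covariance
control~\cite{CGP,BB}. The step is the natural policy gradient step
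of~\cite{FGKM,GRZ}; the convergence analysis in~\cite{GRZ} assumes a
Riccati solution, whereas here the step produces one. For existence on
the infinite horizon we use the policy iteration of Kleinman and
Wonham~\cite{Kle,Won}. Everything we need from these works is proved
below.

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:oc} treats the
finite horizon, the infinite horizon and the counterexamples, and
Section~\ref{sec:dis} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

Let $\Hh^n$ be the space of Hermitian $n\times n$ matrices, with
$\ip AB=\tr(AB)$. The Frobenius norm is $\|\cdot\|$ and the
pseudoinverse is $A^\dagger$. Put $E=[I_n\ \ 0]$ and
$E_\bot=[0\ \ I_m]$. For $M\in\Hh^{n+m}$ and
$K\in\mathbb C^{m\times n}$ we write
\[
M=\begin{bmatrix}M_1&M_2^*\\M_2&M_3\end{bmatrix},\qquad
G_K=\begin{bmatrix}I_n\\K\end{bmatrix}.
\]

\subsection{Block matrices}

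Let $D=M_2+M_3K$, and let $S=[G_K\ \ E_\bot^*]$, which is invertible.
Multiplying out gives
\begin{align}
S^*MS&=\begin{bmatrix}G_K^*MG_K&D^*\\D&M_3\end{bmatrix},\label{eq:cong}\\
G_{K+\Delta}^*MG_{K+\Delta}
&=G_K^*MG_K+\Delta^*D+D^*\Delta+\Delta^*M_3\Delta.\label{eq:step}
\end{align}
The first block column of~\eqref{eq:cong} is $S^*MG_K$. Hence
\begin{equation}\label{eq:alg}
M\succeq0,\ \ MG_K=0
\quad\Longleftrightarrow\quad
M_3\succeq0,\ \ M_2+M_3K=0,\ \ G_K^*MG_K=0 .
\end{equation}

\subsection{Dynamical systems}

The jump times $t_1<t_2<\cdots$ exceed $t_0$ and have no finite
accumulation point. Each gives two \emph{instants} $t_k^-$ and $t_k^+$,
and we put $t_0^+=t_0$. Time is the disjoint union of the closed
\emph{flow intervals} $\cI_k=[t_k^+,t_{k+1}^-]$. To treat flows and
jumps together, we write
\[
\int_s^b f\dm=\int_s^b f(t)\dt+\sum f(t_k),
\]
where the sum is over the jumps between the instants $s$ and $b$. Thus
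``$\mu$-a.e.''\ means almost everywhere on the flow intervals and at
every jump.

\begin{definition}[Impulsive system]
A \emph{trajectory from} $(s,Y)$, where $Y\succeq0$, is a locally
$\mu$-integrable function $X\succeq0$ with values in $\Hh^{n+m}$ whose
state block $X_1$ is absolutely continuous on each flow interval and
satisfies
\[
X_1(s)=Y,\qquad \dot X_1(t)=\cF(t,X(t))\ \text{ a.e.},\qquad
X_1(t_k^+)=\cJ(k,X(t_k)).
\]
Here $X(t_k)$ has state block $X_1(t_k^-)$ and carries the free blocks
$X_2,X_3$ used at the jump. The maps
$\cF(t,\cdot),\cJ(k,\cdot):\Hh^{n+m}\to\Hh^n$ are linear, and $\cF$ is
measurable and locally bounded in $t$. They preserve the cone: for
$X\succeq0$ and $Q\succeq0$,
\begin{equation}\label{eq:inv}
\cJ(k,X)\succeq0,\qquad
\ip Q{X_1}=0\ \Longrightarrow\ \ip Q{\cF(t,X)}\ge0 .
\end{equation}
\end{definition}

Condition~\eqref{eq:inv} spells out the cone invariance assumed
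in~\cite[Definition~2.6]{Bri}. Its second part says that the velocity
never points out of the cone (compare~\cite{SV}). Taking $X_1=0$ shows
that the adjoint satisfies
\begin{equation}\label{eq:piv}
\cF^*(t,Q)_3\succeq0\qquad\text{for all }Q\succeq0 .
\end{equation}

A \emph{gain} is a function $K$ with values in $\mathbb C^{m\times n}$
that is locally square integrable for $\mu$.

\begin{lemma}[Closed loops]\label{lem:loop}
For every gain $K$ there is a unique trajectory from $(s,Y)$ with
$X=G_KX_1G_K^*$, called the closed loop of $K$. If $Y\succ0$, then
$X_1\succ0$ on the rest of the flow interval containing $s$.
\end{lemma}

\begin{proof}
Jumps preserve the cone, so consider one flow interval. The linear
equation $\dot X_1=\cA X_1:=\cF(t,G_KX_1G_K^*)$ has integrable
coefficients, hence a unique solution. Write $X_1=X_+-X_-$ for its
positive and negative parts. Half the squared distance to the cone,
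$f=\frac12\|X_-\|^2$, is a $C^1$ function of $X_1$ with gradient $-X_-$.
By~\eqref{eq:inv},
\[
\dot f=-\ip{X_-}{\cA X_+}+\ip{X_-}{\cA X_-}\le2\|\cA\|f ,
\]
so $f=0$ by Gronwall's inequality. The map $Y\mapsto X_1(t)$ is thus an
invertible linear map that preserves the cone. Being open, it preserves
the interior of the cone.
\end{proof}

\section{Linear-Cost Optimal Control}\label{sec:oc}

\subsection{Finite horizon}

\subsubsection{Cost function and operators}

Fix a final time $T$, at which the last flow interval ends. Let
$Z(t)\succeq0$ be measurable and locally bounded, with $Z(t_k)$ denoting
the weight of the $k$th jump, and let $Z_T\succeq0$. The cost and the
value are
\[
J(X)=\int_s^T\ip ZX\dm+\ip{Z_T}{X_1(T)},\qquad V(s,Y)=\inf J(X),
\]
the infimum being over trajectories from $(s,Y)$. By
Lemma~\ref{lem:loop}, $0\le V<\infty$. Trajectories can be cut and
joined at any instant $b\ge s$, so
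\begin{equation}\label{eq:bell}
V(s,Y)=\inf_X\Bigl\{\int_s^b\ip ZX\dm+V(b,X_1(b))\Bigr\}.
\end{equation}
If $V(b,\cdot)=\ip Q\cdot$, we may therefore \emph{truncate at $b$}:
replacing $(T,Z_T)$ by $(b,Q)$ leaves the earlier values unchanged, and
optimal trajectories remain optimal.

A \emph{dual variable} is an $\Hh^n$-valued function $P$ that is
absolutely continuous on each flow interval. Put
$\cL(t,Q)=\cF^*(t,Q)+Z(t)$ and
\begin{align*}
\cC_P(t)&=E^*\dot P(t)E+\cL(t,P(t))&&\text{on flows},\\
\cC_P(t_k)&=\cJ^*(k,P(t_k^+))-E^*P(t_k^-)E+Z(t_k)&&\text{at jumps}.
\end{align*}
Along a trajectory, $\ip{\cC_P-Z}X$ is the derivative of $\ip P{X_1}$ on
flows and its increment at jumps. Hence
\begin{equation}\label{eq:key}
\int_s^b\ip ZX\dm+\ip{P(b)}{X_1(b)}
=\ip{P(s)}Y+\int_s^b\ip{\cC_P}X\dm .
\end{equation}

\subsubsection{Impulsive GRE}

\begin{definition}[I-GRE]
A dual variable $P$ with $P(T)=Z_T$ \emph{solves the I-GRE} if, for some
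function $K$,
\begin{equation}\label{eq:gre}
\cC_P\succeq0,\qquad \cC_PG_K=0\qquad\mu\text{-a.e.}
\end{equation}
The solution is \emph{regular} if $K$ can be chosen to be a gain.
\end{definition}

This is the equation of~\cite[Definition~3.2]{Bri}, which requires of
$M=\cC_P$ that $M_3\succeq0$, $M_3M_3^\dagger M_2=M_2$ and
$M_1=M_2^*M_3^\dagger M_2$. Indeed, the middle condition says that
$M_2+M_3K=0$ is solvable. For every solution $K$,
\[
G_K^*MG_K=M_1-K^*M_3K=M_1-M_2^*M_3^\dagger M_2 ,
\]
and~\eqref{eq:alg} applies. In particular, one can always take
$K=-M_3^\dagger M_2$ in~\eqref{eq:gre}, so a solution with bounded
$M_3^\dagger$ is regular. On flows, $\dot P=-G_K^*\cL(t,P)G_K$, so $P$
is piecewise $C^1$ when $\cF$, $Z$ and $K$ are piecewise continuous.

\subsubsection{Sufficient condition}

\begin{theorem}[Sufficiency]\label{th:suf}
Let $P$ solve the I-GRE.
\begin{enumerate}[\upshape(a)]
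\item Every trajectory $X=G_KX_1G_K^*$ from $(s,Y)$, with $K$ as
in~\eqref{eq:gre}, is optimal and has cost $\ip{P(s)}Y$.
\item If $P$ is regular, then $V(s,Y)=\ip{P(s)}Y$ and the optimum is
attained, for all $(s,Y)$. In particular $P\succeq0$, and there is no
other regular solution.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $b=T$ in~\eqref{eq:key}. The last integral is nonnegative for every
trajectory and zero for those in~(a). If $K$ is a gain,
Lemma~\ref{lem:loop} provides such a trajectory from every $(s,Y)$.
\end{proof}

\subsubsection{Necessary condition}

Suppose for the moment that $[s,T]$ contains no jump. For a gain $K$,
let $P_K$ solve
\begin{equation}\label{eq:lyap}
G_K^*\cC_PG_K=\dot P+G_K^*\cL(t,P)G_K=0,\qquad P(T)=Z_T .
\end{equation}
This is a linear equation with integrable coefficients.
By~\eqref{eq:key}, $\ip{P_K(t)}Y$ is the cost of the closed loop of $K$
from $(t,Y)$. Hence $P_K\succeq0$, and $(\cC_{P_K})_3\succeq0$
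by~\eqref{eq:piv}.

\begin{lemma}[The gain of a trajectory]\label{lem:gain}
Suppose that $[s,T]$ contains no jump, and let $X$ be a trajectory from
$(s,Y)$ with $X_1\succ0$ on $[s,T]$. Then $K=X_2X_1^{-1}$ is a gain, and
$\ip{P_K(s)}Y\le J(X)$.
\end{lemma}

\begin{proof}
We have $X=G_KX_1G_K^*+E_\bot^*WE_\bot$, where
\[
W=X_3-KX_1K^*=[-K\ \ I]\,X\,[-K\ \ I]^*\succeq0 .
\]
By continuity $X_1\succeq\lambda I$ for some $\lambda>0$, so
$\lambda\|K\|^2\le\tr X_3$ and $K$ is a gain. By~\eqref{eq:lyap},
$\ip{\cC_{P_K}}X=\ip{(\cC_{P_K})_3}W\ge0$. Now apply~\eqref{eq:key}.
\end{proof}

\begin{theorem}[Necessity]\label{th:nec}
\leavevmode
\begin{enumerate}[\upshape(a)]
\item There is a unique function $\Pi\succeq0$ with
$V(s,Y)=\ip{\Pi(s)}Y$ for all $(s,Y)$. It satisfies $\Pi(T)=Z_T$, and it
satisfies~\eqref{eq:gre} at every jump.
\item Let $[s,b]$ lie in a flow interval. If an optimal trajectory
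starting at $s$ has $X_1\succ0$ on $[s,b]$, then $\Pi$ is absolutely
continuous on $[s,b]$ and satisfies~\eqref{eq:gre} there with a gain
$K$.
\item If the optimum is attained from $(s,I)$ for every $s$, then $\Pi$
is differentiable a.e.\ and satisfies~\eqref{eq:gre} $\mu$-a.e.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), we start from $V(T,\cdot)=\ip{Z_T}\cdot$ and move backward
through the flow intervals and jumps. Positivity and uniqueness of $\Pi$
are automatic once $V$ is linear.

\medskip\noindent\textbf{Part (a): flows.}
After truncation, $[s,T]$ contains no jump. Trajectories can be scaled
and added, so $V(s,\cdot)$ is positively homogeneous and subadditive.
Let $X$ be any trajectory from $(s,Y)$, and let $X^\circ$ be the closed
loop of the zero gain from $(s,I)$. For $\varepsilon>0$,
Lemma~\ref{lem:gain} applies to $X+\varepsilon X^\circ$ and gives a gain
$K$ with
\[
V(s,Y)\le\ip{P_K(s)}Y\le\ip{P_K(s)}{Y+\varepsilon I}
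\le J(X)+\varepsilon J(X^\circ).
\]
Thus $V(s,Y)=\inf_K\ip{P_K(s)}Y$, which is superadditive in $Y$. So
$V(s,\cdot)$ is additive and positively homogeneous on the cone, and it
extends to a linear functional on $\Hh^n$.

\medskip\noindent\textbf{Part (a): jumps.}
Let $L=\cJ^*(k,\Pi(t_k^+))+Z(t_k)$. Since $L\succeq0$, we have
$\ker L_3\subseteq\ker L_2^*$, so $L_2+L_3K=0$ for some $K$. Put
$Q=G_K^*LG_K$. By~\eqref{eq:alg}, the matrix $L-E^*QE$ is positive
semidefinite and annihilates $G_K$. Hence~\eqref{eq:bell} gives
\[
V(t_k^-,Y)=\min\{\ip LX: X\succeq0,\ X_1=Y\}=\ip QY ,
\]
with the minimum at $G_KYG_K^*$. So $\Pi(t_k^-)=Q$, and~\eqref{eq:gre}
holds at $t_k$.

\medskip\noindent\textbf{Part (b): one gradient step.}
Truncate at $b$. Let $Y$ be the initial state of the optimal trajectory
and $K$ its gain, and put $P=P_K$ and $M=\cC_P$. Lemma~\ref{lem:gain}
gives $\ip{P(s)}Y\le V(s,Y)$. The blocks $M_2$ and $M_3$ do not involve
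$\dot P$, so they are bounded. Hence $D=M_2+M_3K$ is square integrable,
and $\eta M_3\preceq I$ for some constant $\eta>0$. By~\eqref{eq:step}
and~\eqref{eq:lyap}, the gain $K'=K-\eta D$ satisfies
\[
G_{K'}^*MG_{K'}=-2\eta D^*D+\eta^2D^*M_3D\preceq-\eta D^*D .
\]
For its closed loop $X'$ from $(s,Y)$, identity~\eqref{eq:key} yields
\[
V(s,Y)\le J(X')\le V(s,Y)-\eta\int_s^b\tr(DX_1'D^*)\dt .
\]
Since $X_1'\succ0$, this forces $D=0$ a.e. We already know that
$M_3\succeq0$ and $G_K^*MG_K=0$. By~\eqref{eq:alg}, $P$ is a regular
solution on $[s,b]$, and $P=\Pi$ by Theorem~\ref{th:suf}.

\medskip\noindent\textbf{Part (c).}
Let $s$ be interior to a flow interval. By continuity of $X_1$, part~(b)
applies on some $[s,b_s]$ with $b_s>s$. The union $U$ of the intervals
$(s,b_s)$ is a union of countably many of them, so the conclusion holds
a.e.\ on $U$. The intervals $(s,b_s)$ with $s\notin U$ are pairwise
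disjoint, so only countably many $s$ lie outside $U$.
\end{proof}

\begin{remark}[The flow LMI needs no attainment]
This clause of~\cite[Theorem~3.6]{Bri} is not used below, but it always
holds. Let $s<b$ lie in a flow interval, let $K$ be constant, and
truncate at $b$. Then $\Pi(s)\preceq P_K(s)$ and $\Pi(b)=P_K(b)$. Taking
$K=0$ shows first that $\Pi$ is bounded, and then that
$\Pi(t)+\gamma tI$ is nondecreasing on the interval for some $\gamma$.
Thus almost every $b$ is a point of differentiability of $\Pi$ and a
Lebesgue point of $\cF$ and $Z$. At such a point,
$G_K^*\cC_\Pi(b)G_K=\dot\Pi(b)-\dot P_K(b)\succeq0$ for every $K$. The
vectors $G_Kx$ are dense in $\mathbb C^{n+m}$, so $\cC_\Pi(b)\succeq0$.
\end{remark}

\subsubsection{Equivalence and dual LMI}

\begin{corollary}[Equivalence and dual LMI]\label{cor:eq}
The following are equivalent.
\begin{enumerate}[\upshape(i)]
\item The I-GRE has a regular solution.
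\item There is a gain whose closed loop is optimal from every $(s,Y)$.
\item For each flow interval $\cI_k$, some optimal trajectory starting
at $t_k^+$ has $X_1\succ0$ on $\cI_k$.
\end{enumerate}
In that case the regular solution is $\Pi$, and it attains the maximum
over dual variables in
\[
V(t_0,Y)=\max\bigl\{\ip{P(t_0)}Y:\ P\succeq0,\ \
\cC_P\succeq0\ \mu\text{-a.e.},\ \ P(T)\preceq Z_T\bigr\}.
\]
\end{corollary}

\begin{proof}
Theorem~\ref{th:suf} gives (i)$\Rightarrow$(ii), Lemma~\ref{lem:loop}
with $Y=I$ gives (ii)$\Rightarrow$(iii), and Theorem~\ref{th:nec}(a,b)
gives (iii)$\Rightarrow$(i). By~\eqref{eq:key}, every feasible $P$
satisfies $\ip{P(t_0)}Y\le V(t_0,Y)$, and $\Pi$ is feasible.
\end{proof}

\subsection{Infinite horizon}

\subsubsection{Setting and assumptions}

Let $V_\infty(s,Y)$ be the infimum of $\int_s^\infty\ip ZX\dm$ over
trajectories from $(s,Y)$. It also satisfies~\eqref{eq:bell}. Write
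$V_T$ and $\Pi_T$ for the value and its matrix when the final time is
$T$ and $Z_T=0$. The I-GRE is now~\eqref{eq:gre} on $[t_0,\infty)$ with
no terminal condition, and absolute continuity is understood locally. We
use the following assumptions, with constants $c,\delta>0$.
\begin{description}
\item[(H1) Stabilizability.] $V_\infty(s,Y)\le c\tr Y$ for all $(s,Y)$.
\item[(H2) Coercivity.] $Z(t)\succeq\delta E^*E$ on flows.
\item[(H3) Boundedness.] $\cF$ and $Z$ are bounded, and
$\cL_3(t,Q)^\dagger$ is bounded, uniformly in $t$, on bounded sets of
$Q\succeq0$.
\item[(H4) Range condition.] For almost every $t$ and all $Q\succeq0$,
$\operatorname{Im}\cL_2(t,Q)\subseteq\operatorname{Im}\cL_3(t,Q)$.
\end{description}
Here (H1) is the cost bound supplied by the uniform stabilizability
of~\cite{Bri}, and (H3) is part of the boundedness assumption there.
Coercivity is printed in~\cite{Bri} as $EZE^*\succeq\delta I$, but the
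proof of Theorem~3.11 there uses it in the form~(H2), on flows and at
jumps. Assumption (H4) does not appear in~\cite{Bri}. It holds, for
example, when $Z_3\succ0$.

Put $\kappa(t,Q)=-\cL_3(t,Q)^\dagger\cL_2(t,Q)$. Under (H3), $\kappa$ is
bounded on bounded sets of $Q\succeq0$, so every solution $P\succeq0$ is
regular. Moreover, if $A_j\to A$ and the $A_j^\dagger$ are bounded, then
$A_j^\dagger\to A^\dagger$, because every limit point satisfies the
Penrose equations for $A$. Under (H3), $\cL_3^\dagger$ and $\kappa$ are
therefore continuous in $Q\succeq0$. For the same reason, a solution
$P\succeq0$ is then piecewise $C^1$ if $\cF$ and $Z$ are piecewise
continuous.

\subsubsection{Sufficient condition}

\begin{theorem}[Sufficiency, infinite horizon]\label{th:isuf}
Assume \textup{(H2)}, and let $P$ be a bounded dual variable.
\begin{enumerate}[\upshape(a)]
\item If $\cC_P\succeq0$ $\mu$-a.e., then $\ip{P(s)}Y\le V_\infty(s,Y)$
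for all $(s,Y)$.
\item If $P\succeq0$ is a regular solution of the I-GRE, then equality
holds, and every gain satisfying~\eqref{eq:gre} is optimal. There is at
most one such $P$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $X$ has finite cost, then $\tr X_1$ is integrable by (H2), so
$X_1(b_j)\to0$ for some $b_j\to\infty$. Taking $b=b_j$ in~\eqref{eq:key}
proves (a). For a closed loop as in (b), \eqref{eq:key} and $P\succeq0$
give $\int_s^b\ip ZX\dm\le\ip{P(s)}Y$ for every $b$.
\end{proof}

\subsubsection{Necessary condition and existence}

\begin{theorem}[Convergence and existence]\label{th:inec}
Assume \textup{(H1)} and \textup{(H2)}.
\begin{enumerate}[\upshape(a)]
\item As $T\to\infty$, $\Pi_T$ increases to a limit
$\Pi_\infty\preceq cI$, and $V_\infty(s,Y)=\ip{\Pi_\infty(s)}Y$.
\item If \textup{(H3)} and \textup{(H4)} also hold, then every $\Pi_T$
and $\Pi_\infty$ are regular solutions of their I-GREs.
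\item If, in addition to the assumptions of \textup{(b)},
$Z(t_k)\succeq\delta E^*E$ at every jump, then
$\Pi_\infty\succeq\alpha I$ for some $\alpha>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\noindent\textbf{Part (a).}
Costs are nonnegative, so $V_T$ increases with $T$ and
$V_T\le V_\infty$. By (H2), a trajectory from $(s,Y)$ on $[s,T]$ has an
instant $b$ with $\delta(T-s)\tr X_1(b)\le J(X)$. By~\eqref{eq:bell} and
(H1), $V_\infty(s,Y)\le J(X)+c\tr X_1(b)$. Therefore
\[
V_T(s,Y)\le V_\infty(s,Y)\le\Bigl(1+\frac c{\delta(T-s)}\Bigr)V_T(s,Y),
\]
and (a) follows from Theorem~\ref{th:nec}(a).

\medskip\noindent\textbf{Part (b).}
By (a), the infinite-horizon problem can be truncated as well.
Theorem~\ref{th:nec}(a) then takes care of the jumps. By
Theorem~\ref{th:suf}, it remains to find a regular solution on a compact
interval without jumps, for an arbitrary terminal weight $Z_T\succeq0$.

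Put $K^0=0$, $P^j=P_{K^j}$ and $K^{j+1}(t)=\kappa(t,P^j(t))$. For
$M=\cC_{P^j}$ we have $M_3\succeq0$, and $M_2+M_3K^{j+1}=0$ by (H4).
Thus~\eqref{eq:step} gives
\[
G_{K^{j+1}}^*MG_{K^{j+1}}\preceq G_{K^j}^*MG_{K^j}=0 .
\]
Applying~\eqref{eq:key} to the closed loops of $K^{j+1}$, we get
$0\preceq P^{j+1}\preceq P^j$. Hence $P^j\to P$ and
$K^j\to K=\kappa(\cdot,P)$, pointwise and boundedly. Dominated
convergence in the integrated form of~\eqref{eq:lyap} gives $P=P_K$. By
(H4) and~\eqref{eq:alg}, $P$ is a regular solution.

\medskip\noindent\textbf{Part (c).}
Let $P\equiv\alpha I$ with $0<\alpha\le\min(1,\delta)$. Then
$\cC_P\succeq0$ at jumps. On flows, take $K=\kappa(t,\alpha I)$. By (H2)
and (H3), $G_K^*\cC_PG_K\succeq(\delta-\gamma\alpha)I$, with $\gamma$
independent of $t$ and $\alpha$. By (H4) the matrix~\eqref{eq:cong} is
block diagonal, so $\cC_P\succeq0$ for small $\alpha$. Now apply
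Theorem~\ref{th:isuf}(a).
\end{proof}

\subsubsection{Equivalence and dual LMI}

The last result shows that adding (H4) loses no case in which a solution
exists.

\begin{theorem}[Equivalence and dual LMI, infinite horizon]
Assume \textup{(H1)--(H3)}. The I-GRE has a bounded solution $P\succeq0$
if and only if \textup{(H4)} holds. That solution is then unique, equals
$\Pi_\infty$, and attains the maximum over dual variables in
\[
V_\infty(t_0,Y)=\max\bigl\{\ip{P(t_0)}Y:\ P\text{ bounded},\ \
\cC_P\succeq0\ \mu\text{-a.e.}\bigr\}.
\]
\end{theorem}

\begin{proof}
By Theorems~\ref{th:isuf} and~\ref{th:inec}, only the necessity of (H4)
remains. Let $P\succeq0$ be a bounded solution, and fix a time $t$,
interior to a flow interval, at which~\eqref{eq:gre} holds. By (H2), a
trajectory from a nonzero state at $t$ has positive cost. The optimum is
attained, so $P(t)\succ0$. We drop $t$ from the notation.

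The rank $\tr(\cL_3\cL_3^\dagger)$ is continuous in $Q\succeq0$, hence
constant. Since $\cL_3(Q)\succeq\cL_3(0)=Z_3$, all the $\cL_3(Q)$ have
kernel $\ker Z_3$. Take $u$ in this kernel and put
$\phi(Q)=\cL_2(Q)^*u$. We must show that $\phi=0$. The map $\phi$ is
linear because $Z_2^*u=0$, and $\phi(P)=0$ by~\eqref{eq:gre}.

If $x\perp v$ and $z=(x,\lambda u)$, then~\eqref{eq:inv} gives
\[
0\le z^*\cL(vv^*)z
=x^*\cL_1(vv^*)x+2\operatorname{Re}\bigl(\lambda\,x^*\phi(vv^*)\bigr)
\qquad\text{for all }\lambda\in\mathbb C .
\]
Hence $\phi(vv^*)\in\mathbb Cv$. For any orthonormal basis $(e_i)$, the
vectors $v_i=P^{1/2}e_i$ are linearly independent, and
$\sum_i\phi(v_iv_i^*)=\phi(P)=0$. So every term vanishes. The direction
of $v_1$ is arbitrary, and therefore $\phi=0$.
\end{proof}

\subsection{Counterexamples}\label{sec:ex}

Take $n=m=1$. Unless stated otherwise, there are no jumps and
$\cF(X)=X_2+X_2^*$. This is the second-moment form of $\dot x=u$, and
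\[
\cC_P=\begin{bmatrix}\dot P&P\\P&0\end{bmatrix}+Z .
\]

\begin{example}[Sufficiency fails without regularity]
On $[0,1]$, take $Z_T=0$ and the running cost $|x-(1-t)u|^2$. Then
$P=1-t$ solves the I-GRE with $K=0$, so $V(0,Y)=Y$. But $P=0$ also
solves it, with $K=1/(1-t)$. Both solutions are smooth and nonnegative,
which contradicts parts (a) and (c) of~\cite[Theorem~3.5]{Bri}.
\end{example}

\begin{example}[Attainment does not give a solution]
This is a deterministic version of~\cite[Example~2.2]{SLY}. On $[0,1]$,
take $Z=0$ and $Z_T=1$. From any $(s,Y)$ with $s<1$, the path
$x(t)=\sqrt Y(1-t)/(1-s)$ has cost zero, so the optimum is always
attained. However, $\cC_P\succeq0$ forces $P=0$, which is incompatible
with $P(1)=1$. This contradicts~\cite[Theorem~3.6]{Bri}. Here $\Pi$
satisfies~\eqref{eq:gre} a.e.\ but is discontinuous at $1$.
\end{example}

\begin{example}[Existence fails without (H4)]\label{ex:range}
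On $[0,\infty)$, take the running cost $|x|^2$. The gain $-1$ is
stabilizing and $\cL_3=0$, so (H1)--(H3) hold. Again $\cC_P\succeq0$
forces $P=0$, and then $\cC_PG_K=E^*\ne0$. The I-GRE has no solution on
any interval, which contradicts~\cite[Theorem~3.12]{Bri}.
\end{example}

\begin{example}[Attainment from $t_0$ alone]
On $[0,2]$, keep the running cost $|x|^2$ and multiply $\cF$ by
$\max(t-1,0)$. Insert a jump $\cJ=0$ at $t=1$, and take zero jump and
terminal weights. The zero gain is optimal from every $(0,Y)$. Yet, as
in Example~\ref{ex:range}, no function satisfies~\eqref{eq:gre} a.e.\ on
$(1,2)$. So one initial time does not suffice in
Theorem~\ref{th:nec}(c).
\end{example}

\begin{example}[The form of coercivity]
On $[0,\infty)$, the running cost $|x-u|^2$ satisfies (H1), (H3), (H4)
and $EZE^*=1$. Both $P=0$ and $P=2$ are bounded regular solutions, with
$K=1$ and $K=-1$. So the printed coercivity condition does not give
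uniqueness. Also, a jump with $\cJ=0$ and zero weight gives
$\Pi_\infty(t_k^-)=0$, so the extra assumption in
Theorem~\ref{th:inec}(c) cannot be dropped.
\end{example}

\section{Discussion}\label{sec:dis}

On a finite horizon, the Riccati equation never has to be solved.
Comparing the linear equations~\eqref{eq:lyap} for different gains gives
the linearity of the value and, given a nondegenerate optimal
trajectory, the I-GRE. Jumps create no obstruction to solvability. When
the optimum is attained from every initial instant and state, a regular
solution can fail to exist only because all optimal trajectories become
singular somewhere on one flow interval.

We have treated only the optimal control theorems listed in the
introduction. The results of~\cite{Bri} on dwell times, average costs,
steering, dissipativity and games are not addressed. Positivity of the
weights gives $P_K\succeq0$ in our argument, so indefinite costs would
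require further work.

\end{document}
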